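\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\Z}{\mathbb Z}

\title{Pipelined Gossiping Without Bubbles and the Fractional Miyashiro--Iwasaki--Matsui Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In pipelined gossiping, $n$ processors broadcast in turn and their broadcasts overlap. For divisible messages, the sequences of start times that keep every processor permanently busy are characterized by $O(n^2)$ counting inequalities. When the start times are integers, it suffices to cut each message into $q$ equal packets, for every $q$ above a threshold depending on the sequence. The same inequalities characterize the start times of a single session with divisible messages.

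The steady-state problem is equivalent to timetabling a round-robin tournament with single-break home-away patterns. Miyashiro, Iwasaki and Matsui conjectured in 2002 that their counting condition guarantees a timetable. Their conjecture is proved here, for any number of teams, for fractional timetables and for $q$-fold tournaments with $q$ sufficiently large. It is also shown that a pattern set meets the condition exactly when sufficiently many doublings of it give a pattern set with an ordinary timetable. The case $q=1$ is not settled in general.
\end{abstract}

\section{Introduction}

Gossiping is the task in which each of $n=N+1$ processors delivers a value to all the others. De Florio and Blondia~\cite{DB,DB2} studied it under an ordering rule: a processor broadcasts only after hearing from its predecessors, and receives nothing until its broadcast is over. When sessions follow one another, their pipelined algorithm keeps the processors busy for a fraction $N/(N+1)$ of the time. They call the idle slots \emph{bubbles}, and try to remove them by a greedy reordering of the messages. This paper addresses the question behind that heuristic: for which start times of the broadcasts can the messages be ordered so that no bubble remains?

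One obstruction is evident. Any $r$ consecutive broadcasts must pass $\binom r2$ messages among themselves before the last of them starts. At each instant, the number of these messages in transit is at most the number of those broadcasts that have started, and at most the number that have not. Our main result, Theorem~\ref{main}, is that for divisible messages there is no further obstruction, once half of the processors are sending at every instant.

The same question has a longer history in sports scheduling. There one fixes the rounds in which each team plays at home and then looks for a compatible timetable. The patterns with the fewest \emph{breaks} (two consecutive games at home, or two away) go back to de Werra~\cite{dW}, and not every set of them has a timetable. Miyashiro, Iwasaki and Matsui~\cite{MIM} gave a necessary counting condition and reduced it to sets of consecutive teams. They verified by computer that it is sufficient for up to $26$ teams, and conjectured that it always is. Briskorn~\cite{Br} proposed a test that implies theirs, namely the existence of a fractional timetable; see also~\cite{Ka}. Later work treats small leagues and particular families of patterns~\cite{LGS,WHS}. We know of no earlier sufficiency theorem, even a fractional one, that covers all single-break pattern sets. We show that on these sets the two tests coincide, and that both are equivalent to the existence of $q$-fold timetables for all large $q$.

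The proof studies the solution of maximum entropy. It combines two classical tools, the convergence of iterative scaling~\cite{Cs} and the composition of totally positive kernels~\cite{Kar}. Carrying a shape constraint through a scaling iteration is an idea known from entropic optimal transport~\cite{FGP}. Here it shows that the solution can have a zero only when a counting inequality is tight. A related three-index problem, on Young diagrams, is studied by other means in~\cite{ABGK}.

Section~\ref{model} gives the model. Sections~\ref{divisible}, \ref{packets} and~\ref{single} treat divisible messages, packets, and a single session. Section~\ref{sport} applies the results to tournaments, and Sect.~\ref{end} states what remains open.

\section{A Formal Model}\label{model}

\begin{defn}[system]
There are $n=N+1\ge3$ fully connected processors. At any instant a processor sends to one other processor, receives from one, or is idle. A message occupies its sender and its receiver simultaneously for a total time of one, and is never relayed. Messages are \emph{divisible} if this time may consist of finitely many half-open intervals. They are \emph{made of $q$ packets} if moreover the endpoints of the intervals are multiples of $1/q$. The messages of~\cite{DB} have $q=1$.
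\end{defn}

\begin{defn}[run]
Broadcasts are indexed by $\Z$. Broadcast $i$ is performed by processor $i\bmod n$ and has a \emph{start time} $s_i$. It consists of the messages $(i,j)$, $i<j<i+n$, where $(i,j)$ is addressed to processor $j\bmod n$. A \emph{run} transmits all messages under the following rules:
\begin{enumerate}
\item message $(i,j)$ is transmitted within $[s_i,s_j)$;
\item processor $i\bmod n$ receives nothing from time $s_i$ until broadcast $i$ is complete.
\end{enumerate}
A run is \emph{bubble-free} if no processor is ever idle.
\end{defn}

\begin{table}[h]
\centering
\begin{tabular}{c|cccccc}
processor $\backslash$ step&0&1&2&3&4&5\\ \hline
0&$S_1$&$S_2$&$S_3$&$R_1$&$R_2$&$R_3$\\
1&$R_0$&$S_3$&$S_2$&$S_0$&$R_3$&$R_2$\\
2&$R_3$&$R_0$&$R_1$&$S_3$&$S_0$&$S_1$\\
3&$S_2$&$R_1$&$R_0$&$R_2$&$S_1$&$S_0$
\end{tabular}
\caption{One period of a bubble-free run with $n=4$, $q=1$ and start times $\dots,0,1,3,4,6,\dots$ Here $S_j$ means sending to $j$, and $R_j$ receiving from $j$.}
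\end{table}

\begin{defn}[gaps, phases, windows]
The \emph{gaps} are $c_k=s_k-s_{k-1}$, and \emph{phase} $k$ is the interval $[s_{k-1},s_k)$. A \emph{window} $[a,b)$ is the set $\{a,\dots,b-1\}$. Its \emph{size} is $r=b-a$, and its inequality is
\begin{equation}\label{win}
\sum_{a<k<b}\min(k-a,\,b-k)\,c_k\ \ge\ \binom r2 .
\end{equation}
\end{defn}

\begin{defn}[admissible sequence]
Let $m\ge2$. A real sequence $c$ with $c_{k+m}=c_k$ and $c_1+\dots+c_m=2m-1$ is \emph{admissible} if (\ref{win}) holds for all windows with $2\le r\le m$. It is \emph{strictly admissible} if all these inequalities are strict.
\end{defn}

Up to periodicity there are $m(m-1)$ inequalities. Those with $r=2$ say that $c_k\ge1$.

\begin{prop}\label{nec}
In a bubble-free run $n$ is even, say $n=2m$, and the gaps are admissible with period $m$.
\end{prop}
\begin{proof}
Rule 1 gives $s_{i+1}\ge s_i+1$. During $[s_i,s_{i+n})$ processor $i\bmod n$ first sends the $N$ messages of broadcast $i$, and then receives the $N$ messages $(i',i+n)$. It is never idle, so broadcast $i$ occupies exactly $[s_i,s_i+N)$. Senders and receivers are equally many at every instant, so $n=2m$, and the broadcasts under way in phase $k$ are $k-m,\dots,k-1$. Comparing phases $k$ and $k+1$ gives $s_k=s_{k-m}+N$. Hence the gaps have period $m$ and sum to $2m-1$ over a period.

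The $\binom r2$ messages $(i,j)$ with $a\le i<j<b$ are transmitted in the phases $a<k<b$. In phase $k$ they have $k-a$ possible senders and $b-k$ possible receivers. This gives~(\ref{win}).
\end{proof}

From now on $n=2m$, except in Sect.~\ref{single}. Put
\[
\Omega=\{(i,k,j)\in\Z^3:\ k-m\le i<k\le j<k+m\}.
\]
We call $k-m,\dots,k-1$ the senders of phase $k$, and $k,\dots,k+m-1$ its receivers.

\begin{defn}[plan]
A \emph{plan} for $c$ is an array $x\ge0$ on $\Z^3$ that vanishes outside $\Omega$, is invariant under the shift by $(m,m,m)$, and satisfies
\begin{align}
\textstyle\sum_k x(i,k,j)&=1 &&(0<j-i<2m),\label{p1}\\
\textstyle\sum_j x(i,k,j)&=c_k &&(i\text{ a sender of phase }k),\label{p2}\\
\textstyle\sum_i x(i,k,j)&=c_k &&(j\text{ a receiver of phase }k).\label{p3}
\end{align}
It is \emph{mirrored} if $x(i,k,j)=x(j,k+m,i+2m)$ for all $i,k,j$.
\end{defn}

The entry $x(i,k,j)$ is the part of message $(i,j)$ sent in phase $k$. By Birkhoff's theorem, the $m\times m$ matrix $x(\cdot,k,\cdot)$ is a nonnegative combination of permutation matrices with total weight $c_k$. Executing these matchings one after another fills phase $k$. \emph{Thus a plan gives a bubble-free run with divisible messages.}

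\section{First Case: Divisible Messages}\label{divisible}

\begin{thm}\label{main}
With divisible messages, a real sequence is the sequence of start times of a bubble-free run if and only if $n=2m$ is even and its gaps are admissible with period $m$. Moreover, every admissible sequence has a mirrored plan.
\end{thm}

We first study a positive sequence $c$ that is already known to have a plan. The set $\Omega$ has finitely many orbits under the shift, and the plans form a compact convex set. So there is a unique plan maximizing the entropy $-\sum x\log x$, summed over the orbits. We call it the \emph{central plan}. The map $(i,k,j)\mapsto(j,k+m,i+2m)$ permutes $\Omega$, preserves~(\ref{p1}), and exchanges (\ref{p2}) with~(\ref{p3}). By uniqueness, the central plan is mirrored.

We use the following case of a theorem of Csisz\'ar~\cite[Theorem~3.2]{Cs}. Let several partitions of a finite set be given, with a positive target sum for each block, and suppose that some nonnegative array meets all targets. Start from a positive constant array and visit the partitions cyclically, each time rescaling every block to its target. Then the arrays converge to the array of maximum entropy among those that meet all targets.

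\begin{lem}\label{tp}
Let $x$ be the central plan, and let $i<i'$, $j<j'$, $k<k'$. Each of the following holds whenever all the triples occurring in it lie in $\Omega$:
\begin{gather}
x(i,k,j)\,x(i',k,j')\le x(i,k,j')\,x(i',k,j),\label{A}\\
x(i,k',j)\,x(i',k,j)\le x(i,k,j)\,x(i',k',j),\label{B}\\
\begin{split}
&x(i,k,j)\,x(i',k,j')\,x(i,k',j')\,x(i',k',j)\\
&\qquad=x(i,k,j')\,x(i',k,j)\,x(i,k',j)\,x(i',k',j').
\end{split}\label{C}
\end{gather}
\end{lem}
\begin{proof}
Consider the arrays on $\Omega$ of the form $u(i,j)v(i,k)w(k,j)$, where $u,v,w$ are positive shift-invariant functions on the bands
\[
0<j-i<2m,\qquad k-m\le i<k,\qquad k\le j<k+m
\]
respectively. We require every $2\times2$ minor of $u$ within its band to be $\le0$, and every $2\times2$ minor of $v$ or $w$ within its band to be $\ge0$. Such an array satisfies (\ref{A}) and~(\ref{B}) by the sign conditions, and (\ref{C}) by its product form. The three relations pass to limits, and the constant array is in the class. By Csisz\'ar's theorem it remains to show that each rescaling preserves the class.

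Extend $v$ and $w$ by zero outside their bands. If both off-diagonal entries of a $2\times2$ submatrix lie in the band, so do both diagonal entries. Hence all $2\times2$ minors of the extended $v$ and $w$ are $\ge0$.

Rescaling to~(\ref{p1}) replaces $u(i,j)$ by the reciprocal of $\sum_k v(i,k)w(k,j)$. By the Cauchy--Binet formula, this sum has $2\times2$ minors $\ge0$. Taking entrywise reciprocals reverses the sign of a $2\times2$ minor with positive entries, so the new $u$ is as required.

Rescaling to~(\ref{p2}) replaces $v(i,k)$ by $c_k/\sum_j u(i,j)w(k,j)$. A minor within the band of $v$ has $k'-m\le i<i'<k<k'$. It involves only indices $k\le j<k'+m$, and for these both $u(i,j)$ and $u(i',j)$ are defined. By Cauchy--Binet the corresponding minor of the denominator is $\le0$, so that of the new $v$ is $\ge0$.

Rescaling to~(\ref{p3}) replaces $w(k,j)$ by $c_k/\sum_i v(i,k)u(i,j)$. A minor within the band has $k<k'\le j<j'<k+m$. It involves only indices $k-m\le i<k'$, for which $u(i,j)$ and $u(i,j')$ are defined. The same argument applies.
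\end{proof}

To describe the zeros of $x$, put
\[
U_k(a,b)=\sum_{i\ge a,\ j\ge b}x(i,k,j),\qquad
L_k(a,b)=\sum_{i<a,\ j<b}x(i,k,j).
\]
Call $(a,b)$ \emph{inner} for phase $k$ if $k-m<a<k<b<k+m$. In that case, subtracting the total of the receivers $j\ge b$ from the total of the senders $i<a$ gives
\begin{equation}\label{bal}
L_k(a,b)-U_k(a,b)=(a+b-2k)\,c_k .
\end{equation}

\begin{lem}\label{zeros}
The central plan has the following properties.
\begin{enumerate}
\item[(a)] If $(i,k,j)\in\Omega$ and $x(i,k,j)=0$, then $U_k(i,j)=0$ or $L_k(i+1,j+1)=0$. In the first case $(i,j)$ is inner for phase $k$, and in the second case $(i+1,j+1)$ is.
\item[(b)] Let $(a,b)$ be inner for phase $k$. If $U_k(a,b)=0$, then $U_l(a,b)=0$ for all $l\le k$. If $L_k(a,b)=0$, then $L_l(a,b)=0$ for all $l\ge k$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The matrix $X=x(\cdot,k,\cdot)$ has no zero row or column. By~(\ref{A}), if $X(i_1,j_1)$ and $X(i_2,j_2)$ are positive with $i_1\le i_2$ and $j_1\le j_2$, then so are $X(i_1,j_2)$ and $X(i_2,j_1)$.

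The support of each row is therefore an interval. Indeed, let $X(p,j_1)$ and $X(p,j_2)$ be positive, let $j_1<t<j_2$, and choose $p'$ with $X(p',t)>0$. If $p'\ge p$, apply the preceding remark to $(p,j_1)$ and $(p',t)$. Otherwise apply it to $(p',t)$ and $(p,j_2)$. Either way $X(p,t)>0$. The same holds for columns.

It follows that two positive entries $(i_1,j_1)\le(i_2,j_2)$ span a rectangle of positive entries. If $U_k(i,j)$ and $L_k(i+1,j+1)$ were both positive, such a rectangle would contain $(i,j)$. So one of them vanishes. The corresponding pair is inner, since otherwise the vanishing sum would contain a whole row or column.

(b) Suppose that $U_k(a,b)=0$ and $x(i',l,j)>0$, with $l<k$, $i'\ge a$, $j\ge b$. Since $k<j<l+m$, the index $j$ is a receiver of phase $k$. So $x(i,k,j)>0$ for some $i$, and necessarily $i<a$. As $k-m\le i<i'<l$, the triples $(i,l,j)$ and $(i',k,j)$ lie in $\Omega$. Now~(\ref{B}) gives $x(i',k,j)>0$, a contradiction.

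Suppose that $L_k(a,b)=0$ and $x(i,l,j)>0$, with $l>k$, $i<a$, $j<b$. Again $j$ is a receiver of phase $k$, so $x(i',k,j)>0$ for some $i'\ge a$. Here $l-m\le i<i'<k$, and (\ref{B}) gives $x(i,k,j)>0$, a contradiction.
\end{proof}

The next statement is the heart of the proof.

\begin{prop}\label{pos}
If $c$ is strictly admissible and has a plan, then its central plan is positive on all of $\Omega$.
\end{prop}
\begin{proof}
Suppose that the central plan has a zero in $\Omega$. By Lemma~\ref{zeros}(a), some $U_k$ or some $L_k$ vanishes at an inner pair. The reflection $(i,k,j)\mapsto(-1-j,-k,-1-i)$ carries the central plan of $c$ to that of the reversed sequence $(c_{-k})$, which is also strictly admissible, and it exchanges the roles of $U$ and $L$. So we may assume that $U_k(a,b)=0$ for some $k$ and some pair $(a,b)$ inner for phase $k$. By~(\ref{bal}), $a+b-2k\ge0$. Choose $a,b,k$ so that $a+b-2k$ is least. We claim that
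\begin{equation}\label{sealed}
U_l(a,b)=0\quad(l\le k),\qquad L_l(a,b)=0\quad(l>k).
\end{equation}
The first half is Lemma~\ref{zeros}(b). If $a+b=2k$, then $L_k(a,b)=0$ by~(\ref{bal}), and the second half follows too.

Let $a+b>2k$. Then $a\ge k-m+2$ and $b\ge k+2$. Hence $(a-1,b)$ and $(a,b-1)$ are inner for phase $k$, and $(a,b)$ is inner for phase $k+1$. By minimality,
\[
U_k(a-1,b)>0,\qquad U_k(a,b-1)>0,\qquad U_{k+1}(a,b)>0 .
\]
In phase $k$, receiver $b$ is served only by senders below $a$, so $L_k(a,b+1)>0$. Likewise sender $a$ serves only receivers below $b$, so $L_k(a+1,b)>0$. Lemma~\ref{zeros}(a) now gives
\[
x(a-1,k,b)>0,\qquad x(a,k,b-1)>0 .
\]
If $L_{k+1}(a,b)$ were positive, the same lemma would give
\[
x(a-1,k+1,b-1)>0,\qquad x(a,k+1,b)>0 .
\]
These four entries form the right side of~(\ref{C}) for the senders $a-1,a$, the receivers $b-1,b$ and the phases $k,k+1$. The left side contains the factor $x(a,k,b)=0$, which is a contradiction. So $L_{k+1}(a,b)=0$, and Lemma~\ref{zeros}(b) completes the proof of~(\ref{sealed}).

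We have $2\le b-a\le2m-2$. Since $x$ is mirrored, (\ref{sealed}) remains true when $(a,b,k)$ is replaced by $(b,a+2m,k+m)$. We may therefore assume that $r=b-a$ lies between $2$ and $m$.

Consider the total $T_l$ of the entries $x(i,l,j)$ with $a\le i<j<b$, for a phase $a<l<b$. It is at most $\min(l-a,b-l)\,c_l$. If $U_l(a,b)=0$, then $T_l=(l-a)c_l$. If $L_l(a,b)=0$, then $T_l=(b-l)c_l$. By~(\ref{sealed}), the upper bound is thus attained for every $l$. But $\sum_l T_l=\binom r2$ by~(\ref{p1}). So (\ref{win}) is an equality for $[a,b)$, contrary to strict admissibility.
\end{proof}

We also need one strictly admissible sequence from which to start.

\begin{lem}\label{base}
The constant sequence $c^0_k=2-1/m$ is strictly admissible and has a plan.
\end{lem}
\begin{proof}
The coefficients in~(\ref{win}) sum to $\floor{r^2/4}$. So the left side exceeds the right by $\floor{r/2}\,(1-\lceil r/2\rceil/m)$, which is positive for $2\le r\le m$.

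Build a symmetric $m\times m$ matrix $X$ as follows. On each of its $2m-1$ antidiagonals, put weight $\frac1{2m}$ on each of the two end cells and weight $\frac{m-1}{2m}$ on each of the two middle cells. Weights are added when cells coincide. Every antidiagonal sums to $1$. The first and the last row each receive $m+1$ end weights and $3$ middle weights. Every other row receives $2$ end weights and $4$ middle weights. All row and column sums therefore equal $2-1/m$, and $x(i,k,j)=X(k-i,\,j-k+1)$ defines a plan.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Necessity is Proposition~\ref{nec}. Let $c$ be admissible and put $c^t=(1-t)c^0+tc$. The set of $t\in[0,1]$ for which $c^t$ has a plan contains $0$, and is closed by compactness. Let $t$ be its largest element.

Suppose that $t<1$. Then $c^t$ is strictly admissible, so its central plan is positive on $\Omega$. For $t'$ slightly larger than $t$, add $c^{t'}_k-c^t_k$ to every entry of the form $x(i,k,i+m)$ in $\Omega$. In phase $k$ these entries form a perfect matching, so (\ref{p2}) and~(\ref{p3}) now hold for $c^{t'}$. The pair $(i,i+m)$ occurs in exactly $m$ consecutive phases, over which the changes sum to zero, so (\ref{p1}) is preserved. The entries remain positive, which contradicts the choice of $t$.

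Hence $t=1$. So $c$ has a plan, and its central plan is mirrored.
\end{proof}

\section{Second Case: Messages Made of Packets}\label{packets}

For integer gaps a rational plan exists, but its denominators could a priori be subject to a divisibility condition. The description of the zeros in Lemma~\ref{zeros} excludes this.

\begin{thm}\label{q}
For every admissible integer sequence $c$ there is a $q_0$ such that, for every integer $q\ge q_0$, the sequence has a mirrored plan with entries in $\frac1q\Z$. Consequently, integer start times with these gaps are realized by a bubble-free run with messages made of $q$ packets.
\end{thm}
\begin{proof}
Let $x$ be the central plan. For $(a,b,k)\in\Z^3$ put
\[
P(a,b,k)=\sum_{l\le k}U_l(a,b),\qquad M(a,b,k)=\sum_{l>k}L_l(a,b).
\]
Both sums have finitely many nonzero terms.

We claim that $P+M$ takes only integer values. It vanishes at $(0,0,0)$. Passing from $k-1$ to $k$ changes it by $U_k(a,b)-L_k(a,b)$. This is $c_k$ times the number of receivers $j\ge b$ minus $c_k$ times the number of senders $i<a$. Passing from $a$ to $a+1$ changes it by
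\[
\sum_{j<b}\sum_l x(a,l,j)-\sum_{l\le k}\sum_j x(a,l,j),
\]
which is an integer by (\ref{p1}) and~(\ref{p2}). Passing from $b$ to $b+1$ is the same, with (\ref{p3}) in place of~(\ref{p2}). This proves the claim.

Call the eight points of $\{i,i+1\}\times\{j,j+1\}\times\{k-1,k\}$ the \emph{corners} of the triple $(i,k,j)$. By inclusion and exclusion, $x(i,k,j)$ is the alternating sum of $P$ over these corners. If $x(i,k,j)=0$, then
\[
U_l(i,j)=0\ \text{ for all }l\le k,\qquad\text{or}\qquad L_l(i+1,j+1)=0\ \text{ for all }l\ge k .
\]
Inside $\Omega$ this follows from Lemma~\ref{zeros}. Outside $\Omega$, the first alternative holds if $i\ge k$ or $j\ge k+m$, and the second holds if $i<k-m$ or $j<k$. So $P$ vanishes at all eight corners, or $M$ does. In both cases $P$ is an integer at all eight corners.

Let $y(i,k,j)$ be the same alternating sum formed with $\floor{qP}$ in place of $P$. It is an integer, $|y-qx|<4$, and $y=0$ wherever $x=0$. Along a line parallel to an axis, the sum of $qx-y$ telescopes. What remains are values of $qP-\floor{qP}$ at corners of triples outside $\Omega$, and these are zero. Hence $y$ and $qx$ have the same line sums.

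The function $P$ is shift-invariant and satisfies $P(a,b,k)=P(b,a+2m,k+m)$, so $y$ is shift-invariant and mirrored. Finally, $y\ge0$ as soon as $q$ times the least positive entry of $x$ is at least $4$. Then $y/q$ is the required plan.

In phase $k$ the array $y$ describes a $qc_k$-regular bipartite multigraph. By K\"onig's theorem it splits into $qc_k$ perfect matchings, and we give each of them time $1/q$.
\end{proof}

\section{Third Case: a Single Session}\label{single}

In a single session each of the processors $0,\dots,N$ broadcasts once. Here $n$ may be odd and bubbles are allowed. Start times $s_0,\dots,s_N$ are \emph{realized} by a session if processor $i$ has heard from $0,\dots,i-1$ by time $s_i$, sends nothing before $s_i$, and receives nothing from $s_i$ until its broadcast is complete.

\begin{thm}\label{one}
With divisible messages, real numbers $s_0<\dots<s_N$ are realized by a single session if and only if (\ref{win}) holds for every window contained in $\{0,\dots,N\}$.
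\end{thm}
\begin{proof}
Necessity follows as in Proposition~\ref{nec}. For sufficiency we extend $c_1,\dots,c_N$ to an admissible sequence with a large period $m$. Theorem~\ref{main} then schedules every message from $i$ to $j$, $0\le i<j\le N$, within $[s_i,s_j)$. The other messages are sent afterwards, one at a time and in increasing order of sender.

Put $d_k=2-c_k$. For a window $[a,b)$ let $\tau(k)=\max(0,\min(k-a,b-k))$ and $h=\floor{(b-a)/2}$. Then~(\ref{win}) reads $\sum_k\tau(k)d_k\le h$, and the sum of $d$ over a period has to be $1$.

Define $e_k=d_k$ for $1\le k\le N$, $e_0=e_{N+1}=-\sum_{k=1}^N|d_k|$, and $e_k=0$ otherwise. With $D(i)=\sum_{k\le i}e_k$, every window in $\Z$ satisfies
\begin{equation}\label{pat}
\sum_k\tau(k)e_k=\sum_{t=0}^{h-1}\bigl(D(b-1-t)-D(a+t)\bigr)\le h .
\end{equation}
Indeed, $D$ is largest on $i<0$ and smallest on $i>N$. So the terms with $a+t<0$ or $b-1-t>N$ are at most $0$. The remaining terms, if any, are those of a window within $\{0,\dots,N\}$, to which the hypothesis applies.

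Let $K=-\sum e_k\ge0$ and $C=(N+1)\sum|e_k|$. Choose positive integers $\ell\ge36K$ and $R\ge8C+N+1$, and set $m=2^{\ell+3}R$. With $\delta_p$ the unit mass at $p$, define on $\Z/m\Z$
\[
\hat d=e+\frac K\ell\sum_{t=1}^{\ell}\delta_{2^tR}+\tfrac12\delta_{m/4}+\tfrac12\delta_{3m/4}.
\]
This extends $d_1,\dots,d_N$ and has sum $1$. Take a window of size at most $m$. On the cycle $\Z/m\Z$ its function $\tau$ is $1$-Lipschitz, is at most $h$, and is supported on at most $2h$ consecutive points.

If $h<4C$, the support of $\tau$ meets at most one of the following: the interval $[0,N+1]$, and the individual added points. Each added point has mass at most $\frac12$. Together with~(\ref{pat}), this gives $\sum\tau\hat d\le h$.

If $h\ge4C$, we use $\sum\tau e\le C-K\tau(0)$ and obtain
\[
\sum\tau\hat d\ \le\ C+\frac K\ell\sum_{t=1}^{\ell}\bigl(\tau(2^tR)-\tau(0)\bigr)+\frac{\tau(m/4)+\tau(3m/4)}2 .
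\]
In the middle sum, each term with $2^tR\le4h$ is at most $2^tR$, so these terms add up to at most $8h$. The other points $2^tR$ are more than $4h$ apart, so they contribute at most $h$ in all. Also $\tau(m/4)+\tau(3m/4)\le h$: if both values are positive, their sum is an integer not exceeding $b-a-m/2\le(b-a)/2$. The total is at most $h/4+9Kh/\ell+h/2\le h$. Hence $2-\hat d$ is admissible.
\end{proof}

\section{Applicative Example: Round-Robin Tournaments}\label{sport}

\subsection{Single-Break Pattern Sets}

A league has $n=2m\ge4$ teams and $N=n-1$ rounds, read cyclically. A \emph{pattern} assigns home or away to each round. A \emph{single-break pattern set} consists of $n$ distinct patterns, each with exactly one cyclic break, such that $m$ teams are at home in every round. This includes the sets with the minimum number $n-2$ of non-cyclic breaks considered in~\cite{MIM}. Indeed, in such a set two patterns have no break and the others have one, while the number of cyclic breaks of a pattern is odd because $N$ is odd.

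A \emph{$q$-fold timetable} assigns to each round $q$ perfect matchings between its home and away teams, so that every pair of teams occurs exactly $q$ times in all. For $q=1$ this is an ordinary timetable. A \emph{fractional timetable} gives nonnegative weights to the home-away pairs of each round, with total $1$ for each team in each round and total $1$ for each pair over all rounds. The condition of Miyashiro, Iwasaki and Matsui is that every set $T$ of teams satisfies
\begin{equation}\label{mim}
\sum_{\text{rounds }t}\min\bigl(H_t(T),A_t(T)\bigr)\ \ge\ \binom{|T|}2 ,
\end{equation}
where $H_t(T)$ and $A_t(T)$ count the home and away teams of $T$ in round $t$.

In each round, home breaks and away breaks are equally many. A single-break pattern is determined by the round and venue of its break. So the breaks occupy $m$ rounds $s_0<\dots<s_{m-1}$, each shared by two complementary patterns~\cite{dW}. Extend this sequence by $s_{i+m}=s_i+N$, and let $c$ be its gaps.

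Now let team $i$ \emph{send} at the times in $[s_i,s_i+N)$ modulo $2N$, and \emph{receive} otherwise. Declare it at home at an integer time $t$ if it sends and $t$ is even, or if it receives and $t$ is odd. The resulting pattern has period $N$ and its only break is at $s_i$. Teams $i$ and $i+m$ get complementary patterns, so we recover the given set. Thus two teams can meet exactly when one sends and the other receives. In particular, an ordinary timetable, repeated periodically, is a bubble-free run with $q=1$.

\begin{thm}\label{frac}
For a single-break pattern set, the following are equivalent:
\begin{enumerate}
\item[(i)] condition (\ref{mim}) holds for all $T$;
\item[(ii)] the gaps are admissible;
\item[(iii)] there is a $q$-fold timetable for every sufficiently large $q$;
\item[(iv)] there is a fractional timetable.
\end{enumerate}
\end{thm}
\begin{proof}
(i)$\Rightarrow$(ii). Let $T$ be a window $[a,b)$ of size at most $m$. The phases $a+1,\dots,a+m$ contain each round once. A phase $k<b$ splits $T$ into $k-a$ senders and $b-k$ receivers, and in the remaining phases all of $T$ sends. So (\ref{mim}) is~(\ref{win}).

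(ii)$\Rightarrow$(iii). Take the $qc_k$ matchings of Theorem~\ref{q} for the phases $k=1,\dots,m$, and give $q$ of them to each round of phase $k$. Over the phases $1,\dots,2m$, team $i$ sends $q$ packets to team $j$. The plan is mirrored, so $i$ sends as many packets to $j$ in the last $m$ of these phases as $j$ sends to $i$ in the first $m$. Hence the two teams meet exactly $q$ times.

(iii)$\Rightarrow$(iv). Divide by $q$.

(iv)$\Rightarrow$(i). The pairs within $T$ have total weight $\binom{|T|}2$, of which at most $\min(H_t(T),A_t(T))$ lies in round $t$.
\end{proof}

The equivalence of (i) and (ii) is due to~\cite{MIM}. What is new is that they imply (iii) and (iv).

\subsection{Doubling the League}

Multiplicity can be traded for league size. The \emph{double} of a gap sequence $c$ for $n$ teams is the gap sequence $c^*$ for $2n$ teams given by
\[
c^*_{2k}=c_k+1,\qquad c^*_{2k+1}=1 .
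\]
The next lemma is a detachment argument of the kind used by Hilton~\cite{Hi}.

\begin{lem}\label{double}
If $c$ has a $2q$-fold timetable, then $c^*$ has a $q$-fold timetable.
\end{lem}
\begin{proof}
Replace each team $I\in\Z/2m\Z$ by the block $\{2I,2I+1\}$. The games of $I$ are the edges of a bipartite multigraph between the phases $k=1,\dots,m$ and the opponents $J$. Its degrees $2qc_k$ and $2q$ are even, so it decomposes into even cycles. Give the edges of each cycle alternately to $2I$ and to $2I+1$. Do this for every $I$, and move the games of the old phase $k$ to the new phase $2k$, which separates the blocks in the same way.

Each new team now has $qc_k$ games in phase $2k$, and $q$ games against each other block. Hence no pair has met more than $q$ times, and the games still missing between two blocks form a $q$-regular multigraph. The $q$ games inside each block are also missing.

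For $l=1,\dots,2m$, place in phase $l$ all missing games between blocks $I$ and $J$ with $I+J\equiv l-1\pmod{2m}$, including the case $I=J$. For $l=2k$ these games pair the sending block $k-1-t$ with the receiving block $k+t$, for $0\le t<m$. For $l=2k+1$ they pair the sending block $k-t$ with the receiving block $k+t$, for $0<t<m$. In the latter phase the blocks $k$ and $k+m$ each contain one sender and one receiver, and they play their internal games.

Every team gains $q$ games in every phase. Phase $l$ is now a $qc^*_l$-regular bipartite multigraph, and K\"onig's theorem splits it into perfect matchings.
\end{proof}

\begin{thm}\label{stable}
A single-break pattern set satisfies (\ref{mim}) if and only if, for all sufficiently large $\ell$, the pattern set obtained by doubling it $\ell$ times has an ordinary timetable.
\end{thm}
\begin{proof}
If (\ref{mim}) holds, Theorem~\ref{frac} gives a $2^\ell$-fold timetable for all large $\ell$. Apply Lemma~\ref{double} $\ell$ times.

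Conversely, a sequence with a timetable is admissible, so it suffices to show that $c$ is admissible whenever $c^*$ is. With $r=b-a$, the inequality of $c^*$ for the window $[2a,2b)$ reads
\[
2\sum_{a<k<b}\min(k-a,b-k)\,c_k+r^2\ \ge\ 2r^2-r ,
\]
which is~(\ref{win}) for $c$.
\end{proof}

\section{Conclusions and Future Work}\label{end}

With divisible messages, the timing of ordered gossiping is governed entirely by windows of consecutive processors. This holds in a bubble-free steady state and in a single session. In the language of tournaments, the condition of Miyashiro, Iwasaki and Matsui describes exactly the single-break pattern sets that have a fractional timetable.

Their conjecture itself asks for $q=1$ in Theorem~\ref{frac}, and we have not proved it. Our threshold $q_0$ depends on the least positive entry of the central plan, and we give no bound on it that is uniform in $n$. The results do restrict a possible counterexample. It would pass Briskorn's test, it would have $q$-fold timetables for all but finitely many $q$, and it would acquire an ordinary timetable after finitely many doublings. A natural next step is to decide whether one value of $q$ serves for all leagues.

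\end{document}
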